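# The price of a line search only using gradient: random audits for Dai-Kou type methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what it costs to remove function values from a line search when the objective is nonconvex. Throughout, $f$ is bounded below and its gradient $g$ is $L$-Lipschitz, with $L$ unknown. The slope test used by Huang and Liu for Dai-Kou type conjugate gradient methods does not by itself guarantee convergence. We add one gradient evaluation at a random point of each trial interval. The steps then satisfy the Wolfe conditions up to errors whose sum has finite expectation. Almost surely, $\liminf\|g_k\|=0$ if $f$ is coercive, and $\lim\|g_k\|=0$ if an angle restart is used.

We then determine the cost. Let $\Delta$ bound the initial gap, let $M=L\Delta/\varepsilon^2\ge256$, and let $L$ be known only within a factor $2^J$, $J\ge1$. In unrestricted dimension, the minimax number of evaluations needed to reach $\|g\|\le\varepsilon$ is of order $M+\log J$ with function values. With gradients only, it is of order $M+J\sqrt M$ for randomized methods and $MJ$ for deterministic ones. A restarted Dai-Kou type method with the new line search and a calibration loop attains the randomized bound.

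**Keywords:** conjugate gradient; line search; gradient-only method; randomization; global convergence; oracle complexity

## 1 Introduction

We study the equation

$$g(x)=0, \tag{1}$$

where $g$ is the gradient of a function $f:R^n\to R$ whose values are not available. Write $g_k=g(x_k)$. A conjugate gradient method for (1) has the form

$$x_{k+1}=x_k+\ell_ke_k,\qquad e_k=\frac{d_k}{\|d_k\|},\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{2}$$

Let $u_k=-g_k^Te_k$ and $0<\delta<\sigma<1$. Two conditions on the step length $\ell_k$ concern us:

$$f(x_{k+1})\le f(x_k)-\delta u_k\ell_k+\zeta_k, \tag{3}$$

$$-\sigma u_k\le g_{k+1}^Te_k\le-\delta u_k. \tag{4}$$

The Wolfe conditions consist of (3) with $\zeta_k=0$ and the left inequality of (4). Dai and Kou [1] showed that summable errors $\zeta_k$ may be allowed. Checking (3) requires values of $f$, and Hager and Zhang [2] and Dong [3] proposed tests on slopes instead. Condition (4) is Dong's test.

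Huang and Liu [4] combined (4) with the Dai-Kou directions. They derive (3) from (4) when $g$ is monotone along the step. Their Lemma 3.4 and Theorem 3.2 then use (3) without assuming monotonicity, and Proposition 4.1 below shows that this theorem fails for general steps satisfying (4). Their theorem for strongly monotone $g$ is not affected.

This raises the question of the present paper. *Can a line search only using gradient replace the Wolfe search on nonconvex functions, and at what price?*

The benchmark is backtracking with function values. It needs $O(M)$ evaluations, where $M=L\Delta/\varepsilon^2$, plus a term for finding the unknown $L$ that does not grow with $M$. We show that a gradient-only method can have such a guarantee only if it is randomized, and that one random test per trial step is enough. More precisely, let $M\ge256$, let $L$ be known within a factor $2^J$, and let the dimension be unrestricted. Theorem 4.1 gives the following minimax costs, up to absolute constants.

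| Information | Deterministic | Randomized |
|---|---|---|
| values and gradients | $M+\log J$ | $M+\log J$ |
| gradients only | $MJ$ | $M+J\sqrt M$ |

Given only an arbitrary guess $L_0$ of $L$, our method needs $O(M+\log^2(L/L_0))$ gradients in expectation. The square cannot be improved.

When $L$ is known, all four entries are of order $M$, by the lower bound of Carmon, Duchi, Hinder and Sidford [5]. When it is unknown, AdaGrad-type methods [6, 7] use only gradients, but their bounds are not proportional to $L\Delta$ unless they are tuned. The best gradient-only guarantees that we know come from a grid search over step sizes, as in Attia and Koren [8] and Khaled and Jin [9], and they lose a logarithmic factor. We prove that this factor is necessary for deterministic methods, and we remove it by randomization. Carmon and Hinder [10] study a related price of adaptivity for stochastic convex problems.

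The work closest in technique is that of Chewi, Bubeck and Salim [11]. In one dimension, with $L$ and $\Delta$ known, they obtain the complexities $M$, $\sqrt M$ and $\log M$ for deterministic gradient-only methods, randomized gradient-only methods and methods with values, respectively. Zhou and Suzuki [12] treat higher-order smoothness. We borrow from [11] the device of hiding hills from the queries and the estimate of a hill by the square of its width. Here the hills must be hidden at many scales at once, and the resulting separation persists in high dimension. Sampling the gradient at a random point of a step is familiar in nonsmooth optimization [13, 14].

Section 2 describes the algorithms. Section 3 proves their convergence and bounds their cost. Section 4 contains the counterexample and the lower bounds, and Section 5 concludes.

## 2 Algorithm

Let $y_k=g_{k+1}-g_k$, $\lambda\in[0,1]$ and $\eta\in[0,1)$. The Dai-Kou type parameter used in [4] can be written as

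$$\beta_{k+1}=\max\Big\{\hat\beta_{k+1},\ \eta\frac{g_{k+1}^Td_k}{\|d_k\|^2}\Big\},\qquad
\hat\beta_{k+1}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}-Q_k\frac{g_{k+1}^Td_k}{(d_k^Ty_k)^2}, \tag{5}$$

where $Q_k=(1+\lambda)\|y_k\|^2-\lambda(e_k^Ty_k)^2$.

The method below keeps one additional number, the *mesh* $h$, which is carried from each line search to the next. The choice $\nu=0$ switches the restart off.

**Algorithm 2.1**

- Step 0. Choose $x_0$, $\delta,\sigma,\lambda,\eta$ as above, $\nu\in[0,1)$, $\varepsilon\ge0$ and $h_0>0$. Set $h:=h_0$, $\ell_{-1}:=h_0$ and $k:=0$.
- Step 1. Stop if $\|g_k\|\le\varepsilon$.
- Step 2. Compute $d_k$ from (2) and (5). If $-g_k^Td_k<\nu\|g_k\|\|d_k\|$, replace $d_k$ by $-g_k$.
- Step 3. Obtain $\ell_k$ from Algorithm 2.2. Set $x_{k+1}:=x_k+\ell_ke_k$ and $k:=k+1$, and go to Step 1.

The line search is a bisection in the manner of Lewis and Overton [15], with a random audit in Step 2. Put $\psi(t)=g(x_k+te_k)^Te_k$.

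**Algorithm 2.2**

- Step 0. Set $a:=0$, $b:=\infty$ and $t:=\min\{\ell_{k-1},h\}$.
- Step 1. If $\psi(t)>-\delta u_k$, set $b:=t$ and go to Step 4.
- Step 2. Draw $\xi$ uniformly from $[a,t]$. If $\psi(\xi)>-\delta u_k$, raise an *alarm*: set $b:=\xi$ and $h:=h/2$, and go to Step 4.
- Step 3. If $\psi(t)\ge-\sigma u_k$, return $\ell_k:=t$. Otherwise set $a:=t$.
- Step 4. Set $t:=a+\min\{a,h\}$ if $b=\infty$, and $t:=(a+b)/2$ otherwise. Go to Step 1.

A *round* is one pass starting at Step 1. It uses at most two gradients. If $f$ is convex, then $\psi(\xi)\le\psi(t)$, so no alarm occurs and the mesh never changes.

The last algorithm chooses $h_0$, and is needed only for the optimal dependence on $J$. It uses a simple routine, a *probe* of mesh $H$, which starts at $z=x_0$. In one step, the probe evaluates $g(z)$, puts $e=-g(z)/\|g(z)\|$ and draws $\xi$ uniformly from $[0,H]$. If $g(z+\xi e)^Te>-\varepsilon/2$, it raises an alarm and ends. Otherwise it sets $z:=z+He$.

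**Algorithm 2.3**

- Step 0. Choose $x_0$, $\varepsilon>0$, $L_0>0$ and finite sets $I_q$ of consecutive integers. Set $q:=1$.
- Step 1. For each $j\in I_q$, run a probe of mesh $H_j=2^{-j}\varepsilon/L_0$ for at most $q$ steps.
- Step 2. Let $H$ be the smallest mesh whose probe raised an alarm. If there was no alarm, let $H$ be the largest mesh.
- Step 3. Run Algorithm 2.1 from $x_0$ with $h_0=H$ for at most $q^2$ evaluations. Set $q:=2q$ and go to Step 1.

Algorithm 2.3 stops once a point $z$ or $x_k$ has gradient norm at most $\varepsilon$. All random draws are independent.

## 3 Convergence analysis

**Assumption 1** The function $f$ is differentiable, its gradient is $L$-Lipschitz continuous, and $f(x_0)-\inf f\le\Delta<\infty$.

For $\varepsilon>0$ we write $M=L\Delta/\varepsilon^2$. For any method, $T$ denotes the number of evaluations up to and including the first one at a point where $\|g\|\le\varepsilon$.

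The first lemma collects properties of the directions that are essentially in [1, 2].

**Lemma 3.1** *Suppose that $u_k>0$ and that (4) holds. Then the direction given by (2) and (5) satisfies*

$$-g_{k+1}^Td_{k+1}\ge\tfrac34\|g_{k+1}\|^2,\qquad
|\beta_{k+1}|\le\frac{\|g_{k+1}\|+\frac{2\sigma}{1-\sigma}\|y_k\|}{(1-\sigma)|g_k^Td_k|}\,\|y_k\|. \tag{6}$$

*If $\beta_{k+1}\le0$, then $\|d_{k+1}\|\le2\|g_{k+1}\|$.*

*Proof* By (4), $d_k^Ty_k\ge(1-\sigma)|g_k^Td_k|$, and $\tau=-g_{k+1}^Td_k/d_k^Ty_k$ lies in $(0,\sigma/(1-\sigma)]$. Also

$$\hat\beta_{k+1}d_k^Ty_k=g_{k+1}^Ty_k+\tau Q_k,\qquad \|y_k\|^2\le Q_k\le2\|y_k\|^2 .$$

Since $\beta_{k+1}\ge\hat\beta_{k+1}$ and $g_{k+1}^Td_k<0$,

$$-g_{k+1}^Td_{k+1}\ge\|g_{k+1}\|^2+\tau g_{k+1}^Ty_k+\tau^2\|y_k\|^2\ge\tfrac34\|g_{k+1}\|^2 .$$

The second entry of the maximum in (5) is nonpositive. Hence $|\beta_{k+1}|\le|\hat\beta_{k+1}|$, which gives the second bound. If $\beta_{k+1}\le0$, then (5) gives $|\beta_{k+1}|\|d_k\|\le\eta\|g_{k+1}\|$, which proves the last claim. □

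**Lemma 3.2** *Let $\psi$ be $L$-Lipschitz on $[a,t]$ with $\psi(a)\le c$. Let $p$ be the fraction of $[a,t]$ on which $\psi>c$. Then*

$$\int_a^t\psi\le c\,(t-a)+\frac L2\,p\,(t-a)^2 .$$

*Proof* The set $\{\psi>c\}$ is a countable union of disjoint intervals, and $\psi=c$ at their left ends. On such an interval of length $w_i$, the integral of $\psi-c$ is at most $Lw_i^2/2$. Finally, $\sum w_i^2\le p^2(t-a)^2\le p(t-a)^2$. □

Thus the possible loss on a trial interval is bounded by a multiple of the probability that the audit raises an alarm. Alarms halve the mesh, so these losses are summable.

**Lemma 3.3** *Let Assumption 1 hold. Almost surely, every call of Algorithm 2.2 made by Algorithm 2.1 terminates, and its step satisfies (4) and (3), with numbers $\zeta_k\ge0$ such that*

$$Z:=\sum_k\zeta_k,\qquad \mathbb E Z\le\tfrac23Lh_0^2. \tag{7}$$

*Moreover,*

$$\ell_k\ge\frac{(1-\sigma)u_k}{L},\qquad \delta\sum_ku_k\ell_k\le\Delta+Z. \tag{8}$$

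*Proof* A returned step satisfies (4) by Steps 1 and 3. By Lemma 3.1 and induction, $u_k>0$ in every call.

At the start of each round we have

$$\psi(a)<-\sigma u_k,\qquad 0<t-a\le h,\qquad\text{and}\quad \psi(b)>-\delta u_k\ \text{ if }b<\infty .$$

Only the bound $t-a\le h$ needs comment. A round that resets $b$ leaves $b-a$ at most the old mesh, hence at most twice the new mesh. The next $t$ is the midpoint, and later bisections only shrink $t-a$. Lipschitz continuity also gives

$$b-a\ge(\sigma-\delta)u_k/L. \tag{9}$$

Consider a round that reaches Step 2. Let $p$ be the fraction of $[a,t]$ on which $\psi>-\delta u_k$, and charge the round $\frac L2ph^2$, where $h$ is the mesh at its start. Let $\zeta_k$ be the total charge of call $k$, whether or not that call terminates.

Conditionally on the past, $p$ is the probability of an alarm in this round. The successive alarms of the whole run occur at meshes $h_0,h_0/2,\dots$. Monotone convergence therefore yields

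$$\mathbb EZ=\frac L2\,\mathbb E\sum_{\text{alarms}}h^2\le\frac L2h_0^2\sum_{i\ge0}4^{-i}=\frac23Lh_0^2 .$$

At any time in call $k$, the intervals $[a,t]$ of the rounds that have reached Step 3 tile the current $[0,a]$. On return they tile $[0,\ell_k]$. Applying Lemma 3.2 to each of them with $c=-\delta u_k$ gives

$$f(x_k+ae_k)\le f(x_k)-\delta u_ka+\zeta_k, \tag{10}$$

and gives (3) on return.

Now assume $Z<\infty$. While $b=\infty$, the mesh is constant and each round increases $a$ by at least $\min\{\ell_{k-1},h\}$. Since $f$ is bounded below, (10) shows that this phase is finite. Once $b<\infty$, each round that does not return at least halves $b-a$, so this phase is finite by (9).

Finally, (4) gives $(1-\sigma)u_k\le y_k^Te_k\le L\ell_k$. Summing (3) completes the proof of (8). □

**Theorem 3.1** *Let Assumption 1 hold and let $\varepsilon=0$. Almost surely, Algorithm 2.1 either stops at a zero of $g$ or generates an infinite sequence satisfying the Zoutendijk condition $\sum_ku_k^2<\infty$. In the latter case:*

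*(i) if $\nu>0$, then $\lim\|g_k\|=0$;*

*(ii) if $\nu=0$ and $f$ is coercive, then $\liminf\|g_k\|=0$.*

*Proof* The Zoutendijk condition follows from (7) and (8). It gives (i), because $u_k\ge\nu\|g_k\|$.

For (ii) we adapt the argument of Gilbert and Nocedal [16]. Fix an outcome with $Z<\infty$. Since $f(x_k)\le f(x_0)+Z$, the iterates are bounded, and so $\|g_k\|\le\Gamma$ for some $\Gamma$.

Suppose that $\|g_k\|\ge\gamma>0$ for all $k$. By (6), $u_k\ge3\gamma^2/(4\|d_k\|)$, so $\|d_k\|\to\infty$. Lemma 3.1 then gives a constant $C$ such that $0<\beta_{k+1}\le C\ell_k$ for all large $k$. For such $k$, the vector $d_{k+1}+g_{k+1}$ is a positive multiple of $e_k$. Hence, for all large $k$,

$$\|e_{k+1}-e_k\|\le\frac{2\Gamma}{\|d_{k+1}\|}\to0,\qquad \|d_{k+1}\|\le2C\ell_k\|d_k\| .$$

Fix an integer $m\ge1$. There are arbitrarily large $k$ with $\|d_{k+m}\|\ge\|d_k\|$. For these $k$ we have $\prod_{i=k}^{k+m-1}2C\ell_i\ge1$, and the arithmetic-geometric mean inequality gives $\sum_{i=k}^{k+m-1}\ell_i\ge m/(2C)$.

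If $k$ is large enough, then also $e_i^Te_k\ge1/2$ for $k\le i<k+m$. Thus $\|x_{k+m}-x_k\|\ge m/(4C)$. Since $m$ is arbitrary, this contradicts boundedness. □

We next count all gradient evaluations, including those inside the line searches.

**Theorem 3.2** *Let Assumption 1 hold, let $\nu>0$ and $\varepsilon>0$, and suppose that $\Lambda:=Lh_0/\varepsilon\ge1/2$. Then Algorithm 2.1 satisfies*

$$\mathbb ET\le C_1(M+\Lambda^2),\qquad C_1=\frac{16}{\delta\nu\theta},\qquad\theta=\nu\min\Big\{1-\sigma,\frac{\sigma-\delta}2\Big\}.$$

*Proof* Put $\ell_*=\theta\varepsilon/L$. Since $\theta<1/2$, we have $\ell_*\le h_0$. In every call $u_k\ge\nu\varepsilon$, so (8) gives $\ell_k\ge\ell_*$ and (9) gives $b-a\ge2\ell_*$. Just after an alarm we have $2h\ge b-a$. Therefore $h\ge\ell_*$ throughout.

Split the rounds of call $k$ into three groups.

- Each round that leaves $b=\infty$ without returning increases $a$ by at least $\ell_*$. There are at most $\ell_k/\ell_*$ such rounds.
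- The next round either returns or leaves $b-a\le\max\{\ell_{k-1},a\}\le\ell_{k-1}+\ell_k$. We count it using $1\le\ell_k/\ell_*$.
- If $m\ge1$ further rounds follow, the last one starts with $2\ell_*\le b-a\le2^{1-m}(\ell_{k-1}+\ell_k)$. Hence $m\le(\ell_{k-1}+\ell_k)/\ell_*$.

The call thus has at most $(3\ell_k+\ell_{k-1})/\ell_*$ rounds, and its last round supplies $g_{k+1}$. By (8),

$$T\le1+\frac{2h_0+8\sum_{k\ge0}\ell_k}{\ell_*}\le1+\frac{2\Lambda}\theta+\frac{8L(\Delta+Z)}{\delta\nu\theta\varepsilon^2}.$$

Take expectations, and use (7) together with $1\le4\Lambda^2$ and $\Lambda\le2\Lambda^2$. □

So it suffices to know a mesh with $1/2\le\Lambda\le\sqrt M$. A probe near the upper end of this range reveals such a mesh in only $O(\sqrt M)$ steps.

**Lemma 3.4** *Let Assumption 1 hold, and consider a probe of mesh $H$, with $\Lambda=LH/\varepsilon$. An alarm implies $\Lambda>1/2$. Let the probe run until it raises an alarm or reaches a point $z$ with $\|g(z)\|\le\varepsilon$. Then its number $N$ of steps from points with $\|g(z)\|>\varepsilon$ satisfies*

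$$\mathbb EN\le 2M/\Lambda+\Lambda .$$

*Proof* Each such step starts with slope below $-\varepsilon$. An alarm exhibits a slope above $-\varepsilon/2$ within distance $H$, so $LH>\varepsilon/2$.

Let $p_i$ be the conditional probability of an alarm in step $i$. Lemma 3.2 gives

$$f(z+He)\le f(z)-\tfrac12\varepsilon H+\tfrac12LH^2p_i .$$

This holds for the last step too, although its end point may not be visited. Summing gives $\varepsilon HN\le2\Delta+LH^2\sum_{i\le N}p_i$. There is at most one alarm, so $\mathbb E\sum_{i\le N}p_i\le1$. □

**Theorem 3.3** *Let Assumption 1 hold with $M\ge1$, and let $\nu>0$. There is a constant $C_2$, depending only on $\delta,\sigma,\nu$, for which Algorithm 2.3 has the following properties.*

*(i) If $L_0\le L\le2^JL_0$ and $I_q=\{0,\dots,J\}$, then $\mathbb ET\le C_2(M+J\sqrt M)$.*

*(ii) If $L_0>0$ is arbitrary and $I_q=\{-q,\dots,q\}$, then $\mathbb ET\le C_2\big(M+\log_2^2(L/L_0)\big)$.*

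*Proof* Call Steps 1–3 an epoch. Let $q_*$ be the least power of two such that $q_*\ge80\sqrt M$ and $q_*^2\ge32C_1M$. In case (ii), require also $q_*\ge|\log_2(L/L_0)|$.

Consider an epoch with $q\ge q_*$, and put $\Lambda_j=LH_j/\varepsilon=2^{-j}L/L_0$ for $j\in I_q$. The largest $\Lambda_j$ is at least $1$ and the smallest is at most $1$. By Lemma 3.4, the mesh chosen in Step 2 always satisfies $LH/\varepsilon\ge1/2$.

If every $\Lambda_j$ is at most $\sqrt M$, then $LH/\varepsilon\le\sqrt M$ as well. Otherwise some $\Lambda_j$ lies in $(\sqrt M/2,\sqrt M]$. Its probe has $\mathbb EN\le5\sqrt M$, so $N<q$ with probability at least $15/16$. On this event the problem is solved, or the probe raises an alarm and $LH/\varepsilon\le\sqrt M$.

Given such an $H$, Theorem 3.2 and Markov's inequality show that Step 3 fails to find a gradient of norm at most $\varepsilon$ with probability at most $2C_1M/q^2\le1/16$. Hence each epoch with $q\ge q_*$ fails with probability at most $1/8$, whatever happened before.

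An epoch uses at most $c_q=2q|I_q|+q^2$ evaluations, and $2c_q\le c_{2q}\le4c_q$ in both cases. Therefore

$$\mathbb ET\le c_{q_*}+\sum_{i\ge0}8^{-i}4^ic_{q_*}=3c_{q_*},$$

which gives both bounds. □

## 4 Worst-case examples

We first show that (4) alone is not enough. The method of [4, Algorithm 2.1] is (2) and (5) with any steps satisfying (4).

**Proposition 4.1** *For every choice of $\delta,\sigma,\lambda,\eta$, there are a coercive $f\in C^\infty(R^2)$ with bounded Lipschitz gradient and a sequence satisfying (2), (4) and (5) such that $\|g_k\|=1$ for all $k$ and $f(x_k)\to\infty$.*

*Proof* Take $x_0=0$ and a unit vector $g_0$. Given $x_k$, $g_k$ and $d_k$ with $0<u_k\le1$, choose a unit vector $g_{k+1}$ with $g_{k+1}^Te_k=-\sigma u_k$. Choose $\ell_k$ so large that $\|x_{k+1}\|\ge\|x_k\|+2$. By Lemma 3.1, $u_{k+1}>0$, so the construction continues.

Let $\rho(x)=\sqrt{1+\|x\|^2}$, and let $\chi$ be smooth and supported in the open unit disc, with $\chi(0)=1$. Put

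$$f(x)=\rho(x)+\sum_k\chi(x-x_k)\,\big(g_k-\nabla\rho(x_k)\big)^T(x-x_k).$$

The terms of the sum have disjoint supports. They are uniformly bounded, as are their first two derivatives. Moreover, $\nabla f(x_k)=g_k$ and $f(x_k)=\rho(x_k)$. □

We now turn to arbitrary methods. Let $x_0=0$, $M\ge256$, and let $J\ge1$ be an integer. Let $\mathcal C(M,J)$ be the class of functions, in any dimension, that satisfy Assumption 1 with some $L\in[L_0,2^JL_0]$ and $\Delta=M\varepsilon^2/L$. A method may know $\varepsilon$, $L_0$, $M$ and $J$, and may query any points.

Replacing $f(x)$ by $L_0\varepsilon^{-2}f(\varepsilon x/L_0)$, we assume $\varepsilon=L_0=1$ in the proofs. The next three lemmas use functions $F$ of one variable with $F(0)=0$. They extend to any dimension by ignoring the other coordinates.

The *tent* on $[r,r+w]$ is the function $L\max\{0,\min\{t-r,\,r+w-t\}\}$. It is $L$-Lipschitz and has integral $Lw^2/4$.

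**Lemma 4.1** *Every deterministic method that only uses gradients has $T>(M-2)(J+1)/32$ on some member of $\mathcal C(M,J)$.*

*Proof* Let $N=\lfloor(M-2)(J+1)/32\rfloor$, and answer the first $N$ queries with the derivative $-2$. The positive query points, together with $0$, determine at most $N$ bounded gaps. Let $\bar t$ be the largest of these points.

Let $S_j$ be the total length of the gaps shorter than $8\cdot2^{-j}$. A gap of length $w$ contributes to $\sum_{j=0}^J2^jS_j$ the amount

$$\sum_{j:\ 2^jw<8}2^jw<16 .$$

Hence $2^jS_j\le16N/(J+1)$ for some $j\in\{0,\dots,J\}$. Fix this $j$ and put $L=2^j$.

Define $F'$ as $-2$ plus a tent on each gap of length at least $8/L$, plus $L\max\{0,t-\bar t\}$. Then $F'$ is $L$-Lipschitz and equals $-2$ at all $N$ queries.

Across a gap carrying a tent, $F$ changes by $-2w+Lw^2/4\ge0$. Within that gap, $F$ falls at most $2/L$ below its value at the left end. Indeed, the change is $-2s+Ls^2/2$ on the first half, where $s$ is the distance from the left end, and $F$ is concave on the second half. The same bound $2/L$ holds beyond $\bar t$, and $F\ge0$ on the negative axis. Therefore

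$$-L\inf F\le2LS_j+2\le\frac{32N}{J+1}+2\le M .$$

So $F\in\mathcal C(M,J)$, and $T>N$ on $F$. □

Against a randomized method the hills cannot be adapted to the queries. We place them at random and let their density decay away from the origin, so that one query effectively tests only a bounded number of scales.

**Lemma 4.2** *Every randomized method that only uses gradients has $\mathbb ET\ge(J+1)\sqrt M/110$ on some member of $\mathcal C(M,J)$.*

*Proof* Draw $j$ uniformly from $\{0,\dots,J\}$ and put $L=2^j$. For $i\ge0$ let

$$r_i=\frac{2^iM}{4L},\qquad w_i=4\sqrt{r_i/L},\qquad\text{so that}\quad\frac{w_i}{r_i}=\frac{8\cdot2^{-i/2}}{\sqrt M}\le\frac12 .$$

Place a tent of width $w_i$ uniformly at random inside $[r_i,r_{i+1}]$. Let $F'$ be $-2$ plus the sum of these tents.

Tent $i$ has integral $4r_i=2(r_{i+2}-r_{i+1})$. For $t\le r_1$ we have $F(t)\ge-2r_1$. For $t\in[r_{i+1},r_{i+2}]$,

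$$F(t)\ge-2r_{i+2}+\sum_{m=0}^i2(r_{m+2}-r_{m+1})=-2r_1 .$$

Since $2r_1=M/L$, every such $F$ belongs to $\mathcal C(M,J)$.

Fix a point $t>0$. Given $j$, it lies in $[r_i,r_{i+1})$ only for $i=j+\lfloor\log_2(4t/M)\rfloor$, provided this index is nonnegative. It is then covered by a tent with probability at most

$$\frac{w_i}{r_i-w_i}\le\frac{16\cdot2^{-i/2}}{\sqrt M}.$$

Different $j$ give different $i$, and points $t\le0$ are never covered. Hence, for every $t$,

$$\mathbb P\big(F'(t)\ne-2\big)\le\frac{16}{(J+1)\sqrt M}\sum_{i\ge0}2^{-i/2}\le\frac1B,\qquad B=\frac{(J+1)\sqrt M}{55}.$$

Fix the random seed of the method. Until it receives an answer other than $-2$, its queries follow a sequence that does not depend on $F$. A union bound gives $\mathbb P(T\le N)\le N/B$. Averaging over both $F$ and the seed,

$$\mathbb ET\ge\sum_{N\ge0}\max\{0,1-N/B\}\ge B/2 .$$

Some $F$ attains at least this average. □

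**Lemma 4.3** *Every randomized method that uses values and gradients has $\mathbb ET\ge\frac12\lfloor\log_2(J+1)\rfloor$ on some member of $\mathcal C(M,J)$.*

*Proof* Let $\chi(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. The function $\Phi(t)=-2t+4t\chi(t-1)$ equals $-2t$ for $t\le1$ and $2t$ for $t\ge2$. It is at least $-4$, and $\Phi'$ is $60$-Lipschitz.

Put $t_j=60\cdot2^{-j}$ and $F_j(t)=t_j\Phi(t/t_j)$ for $0\le j\le J$. Then $F_j'$ is $2^j$-Lipschitz and $-\inf F_j\le240\cdot2^{-j}$, so $F_j\in\mathcal C(M,J)$.

A query $t$ outside $(t_j,2t_j)$ fails and receives one of the two replies $(-2t,-2)$ and $(2t,2)$. Fix the seed. The first $N$ queries, up to the first one inside that interval, are then among the $2^N-1$ nodes of a binary tree that does not depend on $j$. The intervals are disjoint, so for uniformly random $j$,

$$\mathbb P(T\le N)\le\frac{2^N-1}{J+1}.$$

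For $N=\lfloor\log_2(J+1)\rfloor-1$ this is less than $1/2$, and hence $\mathbb ET\ge(N+1)/2$. □

We use one external result [5, Theorem 2 with $p=1$]. There is an absolute $c>0$ such that, for all $L,\Delta,\varepsilon>0$, every randomized method using values and gradients has $\mathbb ET\ge cL\Delta/\varepsilon^2$ on some function satisfying Assumption 1, in a sufficiently high dimension. It is stated there for the median of $T$, which implies this form.

**Theorem 4.1** *Let $M\ge256$ and $J\ge1$. Up to absolute constant factors, the least worst-case value of $\mathbb ET$ over $\mathcal C(M,J)$ is*

*(a) $M+\log J$ for methods using values and gradients, whether deterministic or randomized;*

*(b) $M+J\sqrt M$ for randomized methods that only use gradients;*

*(c) $MJ$ for deterministic methods that only use gradients.*

*Proof* The lower bounds follow from Lemmas 4.1–4.3 and the result just quoted. The upper bound in (b) is Theorem 3.3(i), with any fixed $\delta,\sigma$ and $\nu>0$. The other two upper bounds come from standard methods.

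For (c), run gradient descent with the step sizes $2^{-j}$, $0\le j\le J$, advancing these runs in turn. The run with $L\le2^j\le2L$ lowers $f$ by at least $1/(4L)$ per step while $\|g\|>1$. Thus $T\le(J+1)(4M+1)$.

For (a), say that $j$ *passes* at $x$ if

$$f(x-2^{-j}g(x))\le f(x)-2^{-j-1}\|g(x)\|^2 .$$

Every $j$ with $2^j\ge L$ passes, and in particular $J$ does. We may assume $\|g_0\|>1$. Bisection on $j$ finds, in $\lceil\log_2(J+1)\rceil$ evaluations, an index that passes at $x_0$ and for which either $j=0$ or $j-1$ fails. Then $2^j\le2L$. Passing also gives $2^{-j-1}\le M/L$, that is, $2^j\ge L/(2M)$.

Continue with gradient steps, increasing $j$ by one after each failed test. The bound $2^j\le2L$ persists. So there are at most $\log_2(4M)$ failed tests and at most $4M$ accepted steps. □

**Corollary 4.1** *Fix $J$ and $C>0$. Suppose that a method only using gradients satisfies $\mathbb ET\le CM+\phi$ on $\mathcal C(M,J)$ for all $M\ge256$, where $\phi$ does not depend on $M$.*

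*(i) If $J+1>32C$, the method is not deterministic.*

*(ii) If $J+1\ge3520C$, then $\phi\ge(J+1)^2/(48400\,C)$.*

*Proof* For (i), let $M\to\infty$ in Lemma 4.1. For (ii), take $\sqrt M=(J+1)/(220C)$ in Lemma 4.2. □

In particular, no deterministic gradient-only method, whatever its directions and line search, satisfies a bound of the form in Theorem 3.2 or Theorem 3.3. The term $\log_2^2(L/L_0)$ in Theorem 3.3(ii) has the best possible order.

## 5 Conclusions

For nonconvex functions that are bounded below and have Lipschitz gradients, the slope test (4) cannot replace the Wolfe conditions by itself. With one random audit per trial step, it yields those conditions almost surely, up to summable errors. With an angle restart and a calibration loop, the Dai-Kou type methods then attain the optimal order of gradient evaluations. Randomization is essential: without it, dropping function values costs a factor proportional to the logarithm of the uncertainty in $L$.

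These are worst-case results, and we have not tested the algorithms numerically. The complexity bounds require $\nu>0$. For the methods without restarts we have proved only convergence, on coercive functions.

## References

1. Dai, YH, Kou, CX: A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search. SIAM J. Optim. **23**, 296-320 (2013)
2. Hager, WW, Zhang, H: A new conjugate gradient method with guaranteed descent and an efficient line search. SIAM J. Optim. **16**, 170-192 (2005)
3. Dong, YD: The BFGS method only using gradient. Preprint, Optimization Online (2016)
4. Huang, Y, Liu, C: Dai-Kou type conjugate gradient methods with a line search only using gradient. J. Inequal. Appl. (2017)
5. Carmon, Y, Duchi, JC, Hinder, O, Sidford, A: Lower bounds for finding stationary points I. Math. Program. **184**, 71-120 (2020)
6. Ward, R, Wu, X, Bottou, L: AdaGrad stepsizes: sharp convergence over nonconvex landscapes. J. Mach. Learn. Res. **21** (2020)
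7. Gratton, S, Jerad, S, Toint, PL: Complexity of a class of first-order objective-function-free optimization algorithms. arXiv:2203.01647 (2022)
8. Attia, A, Koren, T: How free is parameter-free stochastic optimization? arXiv:2402.03126 (2024)
9. Khaled, A, Jin, C: Tuning-free stochastic optimization. In: Proc. ICML (2024)
10. Carmon, Y, Hinder, O: The price of adaptivity in stochastic convex optimization. In: Proc. COLT (2024)
11. Chewi, S, Bubeck, S, Salim, A: On the complexity of finding stationary points of smooth functions in one dimension. arXiv:2209.07513 (2022)
12. Zhou, H, Suzuki, T: On the complexity of finding stationary points of $p$-th order Hölder smooth functions in one dimension. arXiv:2610.16295 (2026)
13. Zhang, J, Lin, H, Jegelka, S, Sra, S, Jadbabaie, A: Complexity of finding stationary points of nonconvex nonsmooth functions. In: Proc. ICML (2020)
14. Cutkosky, A, Mehta, H, Orabona, F: Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In: Proc. ICML (2023)
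15. Lewis, AS, Overton, ML: Nonsmooth optimization via quasi-Newton methods. Math. Program. **141**, 135-163 (2013)
16. Gilbert, JC, Nocedal, J: Global convergence properties of conjugate gradient methods for optimization. SIAM J. Optim. **2**, 21-42 (1992)
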